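# Compressive Sampling of Hermite Polynomial Chaos Expansions: Critical Radius and Sharp Thresholds for Standard Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherence-based guarantees for recovering a sparse Hermite Polynomial Chaos (PC) expansion of order $p$ require samples from the whole oscillatory region of the basis, a ball of radius about $2\sqrt p$. We ask how much of this region $\ell_1$-minimization needs when only $s\ge2$ coefficients are non-zero. In dimension $d=o(p)$, we show that stable recovery of all such expansions has the critical radius $2\sqrt p\cos(\pi/2s)$. Under standard Gaussian sampling, the necessary and sufficient number of samples is $\exp\big((1+\cos(\pi/s)+o(1))p\big)$. Above these thresholds errors are amplified by a bounded factor, and below them by an exponentially large one. The same constant governs exact data. For $d=1$ the threshold is $p\cos(\pi/2s)$ Gaussian samples, and for any fixed $d$ the ratio of samples to basis functions must be at least $\cos^d(\pi/2s)$ in the limit.

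## 1. Introduction

In Uncertainty Quantification, an expensive model with random inputs is often replaced by a surrogate fitted to a limited number of simulations. When the input $\Xi$ is a standard Gaussian vector in $\mathbb R^d$, a common surrogate for the output $u(\Xi)$ is the PC expansion
$$u(\Xi)\approx\sum_{|k|\le p}c_k\psi_k(\Xi)$$
in orthonormal Hermite polynomials of total order at most $p$. It has $P=\binom{p+d}{d}$ terms. If few of them matter, the coefficients may be estimated from $N$ simulations by
$$\hat c\in\arg\min_z\|z\|_1\quad\text{subject to}\quad\|Az-y\|_2\le\delta. \tag{1}$$
Here $A$ and $y$ hold weighted values of the basis and of $u$ at the sample points, and $\delta$ allows for truncation error.

Hampton and Doostan [1] bounded the required $N$ through the coherence parameter of [2], in the spirit of the Legendre analysis of [3]. For *standard sampling*, which draws the points from the law of $\Xi$, their bound is exponential in $p$, and their experiments show poor recovery at high order. They proposed sampling a ball of radius $\sqrt2\sqrt{(2+\epsilon_p)p+1}$ instead, used $\epsilon_p=0$, and left the optimal $\epsilon_p$ open.

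Neither this radius nor the exponential rate depends on the sparsity, because both come from keeping the entire basis nearly orthonormal. Problem (1) can succeed without that property. We therefore ask: *how far into the tails of the input must one sample in order to recover $s$ terms?*

### 1.1. Contributions of This Work

We answer this question for every $s\ge2$ in terms of
$$\vartheta_s:=\cos\frac{\pi}{2s},\qquad R_s:=2\vartheta_s\sqrt p .$$

Firstly, we find the exact exponential rate of the number of standard samples needed for stable recovery. Its base is $\exp(1+\cos(\pi/s))$, which increases from $e$ at $s=2$ towards $e^2$.

Secondly, we show that $R_s$ is the critical radius for sampling on a ball, with non-asymptotic bounds on both sides. In the notation of [1], the smallest admissible $\epsilon_p$ tends to the negative number $\cos(\pi/s)-1$.

Finally, we treat exact data, where conditioning plays no role. In fixed dimension, standard sampling then needs a positive fraction of $P$ samples even for two terms. We determine this fraction when $d=1$.

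Work since [1] has mainly improved the sampling distribution. Equilibrium-measure and quadrature-based sampling give univariate Hermite coherence bounds of order $p^{2/3}$ [4, 5]; see also [6, 7]. These are sufficient conditions, and the sampling regions do not depend on $s$. For Legendre polynomials, the coherence bound under standard sampling can be pessimistic [8], while for other heavy-tailed rows $\ell_1$-minimization can fail where $\ell_0$-minimization succeeds [9]. We know of no earlier sharp threshold for any of the three problems above.

Our main lemma is an $\ell_1$ concentration inequality of the type introduced by Logan [10] and developed in [11, 12]. Sharp concentration results for functions of a continuous variable have appeared recently [13, 14]. We need an inequality for coefficient sequences, in any dimension and with an error term, and we prove it directly.

Sections 2 and 3 give the setting and the results that we quote. Section 4 states the theorems, Section 5 illustrates them, and Section 6 contains the proofs.

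## 2. Problem Statement and Solution Approach

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. The polynomials $\psi_k$ are orthonormal in $L^2(\gamma)$ and are defined by
$$e^{z\cdot x-z\cdot z/2}=\sum_k\frac{z^k}{\sqrt{k!}}\,\psi_k(x),\qquad z\in\mathbb C^d. \tag{2}$$
For $v\in\mathbb R^P$ put $u_v:=\sum_{|k|\le p}v_k\psi_k$.

With exact data, (1) recovers every $s$-sparse vector if and only if no non-zero null vector of $A$ has half or more of its $\ell_1$ norm on $s$ entries [15, Theorem 4.5]. We therefore study how concentrated $v$ can be when $u_v$ is negligible on a ball. The Bargmann transform [16] converts this smallness into a band limitation on $v$. The radius $R_s$ corresponds to the band $[-\pi/s,\pi/s]$, at which $s$ entries can first carry half of the norm.

**Notation:** We write $|k|$ for the total order of a multi-index, $|x|$ for the Euclidean norm of a point, and $B_R=\{|x|\le R\}$. The restriction of $v$ to an index set $S$ is $v_S$, and $c_{[s]}$ is a best $s$-term approximation of $c$. Constants $C$ may change from line to line. They are absolute except in Sections 6.3–6.4 and Appendix A, where they may depend on the fixed parameters.

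## 3. Definitions and Background

### 3.1. Sampling Definitions

A *scheme on* $\mathcal S\subseteq\mathbb R^d$ consists of a probability density $f_Y$ vanishing off $\mathcal S$ and a weight $w$ with $w^2f_Y\,dx=d\gamma$ on $\mathcal S$. The points $\xi^{(1)},\dots,\xi^{(N)}$ are drawn independently from $f_Y$, and
$$A_{ik}:=N^{-1/2}w(\xi^{(i)})\psi_k(\xi^{(i)}).$$
For $B_R\subseteq\mathcal S$, define the coherence on $B_R$ by
$$\mu(R):=\max\Big\{1,\ \sup_{x\in B_R,\ |k|\le p}|w(x)\psi_k(x)|^2\Big\}.$$

We use the inequality $|\psi_k(x)|\le e^{|x|^2/4}$ from [17]. Standard sampling has $\mathcal S=\mathbb R^d$ and $w=1$, so $\mu(R)\le e^{R^2/2}$. Uniform sampling on $B_R$ has $\mu(R)=\max\{1,(R^2/2)^{d/2}/\Gamma(d/2+1)\}$. The coherence-optimal scheme of [1] on $B_R$ has coherence no larger than this.

### 3.2. Stability Definition

Our positive results state that, for all $c,y,\delta$ with $\|Ac-y\|_2\le\delta$, every solution of (1) satisfies
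$$\|\hat c-c\|_2\le K\Big(\frac{\|c-c_{[s]}\|_1}{\sqrt s}+\delta\Big). \tag{3}$$
Our negative results concern a weaker requirement. Let $K_s(A)$ be the least $K$ for which (3) holds whenever $c$ is $s$-sparse, with $K_s(A)=\infty$ if there is none. It is non-decreasing in $s$.

### 3.3. Background Theorems

**Theorem 3.1** ([18, Theorem 1.1]). *There are absolute constants $\tau_0,C>0$ with the following property. Let $X_1,\dots,X_N$ be independent copies of $X\in\mathbb R^P$, where $\|X\|_\infty^2\le\mu$. Let $T\subseteq\{\|v\|_1\le\sqrt s\}$, $0<\tau<\tau_0$, and $N\ge C\mu\tau^{-2}s\log(eP)\log^2(s\mu/\tau)$. Then, with probability at least $1-2e^{-\tau^2N/(s\mu)}$,*
$$\sup_{v\in T}\Big|\frac1N\sum_i\langle v,X_i\rangle^2-\mathbb E\langle v,X\rangle^2\Big|\le C\tau\Big(1+\sup_{v\in T}\mathbb E\langle v,X\rangle^2\Big).$$

For exact data we also need two facts about incomplete polynomials. For $0<\alpha<1$, let $\mathcal I_n(\alpha)$ be the span of the monomials $\tau^j$ with $\alpha n\le j\le n$.

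**Theorem 3.2** ([19, 20, 21]; see also [22]).

1. *If $0<\alpha'<\alpha$, there are $C$ and $r<1$, depending on $\alpha,\alpha'$, such that $\max_{[0,\alpha'^2]}|Q|\le Cr^n\max_{[0,1]}|Q|$ for all $Q\in\mathcal I_n(\alpha)$.*
2. *If $\chi\in C[0,1]$ vanishes on $[0,\alpha^2]$, there are $Q_n\in\mathcal I_n(\alpha)$, $n\ge1$, converging uniformly to $\chi$.*

## 4. Sampling Methods

### 4.1. Standard Sampling

**Theorem 4.1.** *Assume that $d=o(p)$ and $2\le s\le P$, where $s$ may depend on $p$. Fix $0<\epsilon<1$. Under standard sampling, the following hold with probability tending to one as $p\to\infty$.*

1. *If $N\ge\exp\big((1+\cos(\pi/s)+\epsilon)p\big)$, then (3) holds with $K=C\epsilon^{-5/2}$.*
2. *If $N\le\exp\big((1+\cos(\pi/s)-\epsilon)p\big)$, then $K_s(A)\ge\exp(\epsilon^2p/700)$.*

**Remark:** This threshold belongs to $\ell_1$-minimization. For fixed $d$ and $s$ and any $\epsilon>0$, an exhaustive search over supports is stable with $e^{\epsilon p}$ standard samples. We verify this at the end of Section 6.2.

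**Remark:** For $s\ge3$ the base exceeds the value $e^2/2\approx3.69$ given for the coherence in [1, Theorem 4.1]. That value should be $e^2$. Indeed, fix $\rho<1$. By the Plancherel–Rotach asymptotics [23], $\psi_p(x_1)^2d\gamma$ gives mass bounded away from zero to $\{|x_1|>2\rho\sqrt p\}$, a set of probability at most $2e^{-2\rho^2p}$. The truncation allowed in [1] removes only $o(1)$ of this mass, so the coherence is at least $e^{(2-o(1))p}$.

### 4.2. Sampling on a Ball

**Theorem 4.2.** *Let $d,p\ge1$ and $2\le s\le P$. Consider any scheme on $B_R$, and write $\mu=\mu(R)$.*

1. *Let $0<g\le1/2$, and suppose that*
$$R\ge2\sqrt p\cos\frac{(1-g)\pi}{2s}+3\sqrt d+C\sqrt{\log(1/g)},\qquad N\ge Cg^{-10}\mu s\log^2(\mu s/g)\log(eP).$$
*Then, with probability at least $1-1/P$, (3) holds with $K=Cg^{-5/2}$.*
2. *If $0<R\le R_s-t$ with $t\ge C$, then for each $N$, with probability at least $1-1/p$,*
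$$K_s(A)\ge p^{-4}e^{t^2/40}.$$

For $d=o(p)$, the radius $(1+\epsilon)R_s$ thus permits a stability constant independent of $p$. At radius $(1-\epsilon)R_s$ the constant is exponential in $p$, however many samples are taken. Choosing $g=p^{-1/2}$ locates the onset of polynomial stability to within $O(\sqrt d+\sqrt{\log p})$ of $R_s$.

### 4.3. Standard Sampling with Exact Data

Now let $\delta=0$ and $y=Ac$. Then $N=P$ samples suffice almost surely, and the question is how many can be saved.

**Theorem 4.3.** *Fix $d\ge1$ and $s\ge2$, and let $N/P\to\alpha$ as $p\to\infty$. Under standard sampling, the following hold with probability tending to one.*

1. *If $\alpha<\vartheta_s^d$, some $s$-sparse vector is not recovered. More precisely, for a constant $\eta=\eta(\alpha,d,s)>0$ and every even $k_0$ with $|k_0-p/2|\le\eta p$, no $c$ having positive coefficients on all of*
$$\psi_{k_0}(x_1),\ \psi_{k_0+2}(x_1),\ \dots,\ \psi_{k_0+2s-2}(x_1)$$
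*is a solution of (1).*
2. *If $d=1$ and $\alpha>\vartheta_s$, every $s$-sparse $c$ is the unique solution of (1).*

The first part also applies to the random expansions used for the phase diagrams of [1].

**Corollary 4.4.** *Fix $d$, $\alpha<1$ and $0<\rho\le1$. Let $c$ have a uniformly random support of size $\lceil\rho P\rceil$ and independent standard normal entries on it. If $N/P\to\alpha$, the probability of exact recovery from $N$ standard samples tends to zero as $p\to\infty$.*

## 5. Examples

The table evaluates the limiting constants. Its first row is both the critical radius divided by $2\sqrt p$ and the exact-data threshold for $N/P$ when $d=1$.

| $s$ | 2 | 3 | 4 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $\vartheta_s$ | 0.707 | 0.866 | 0.924 | 0.951 | 0.988 | 1 |
| Base in Theorem 4.1 | 2.718 | 4.482 | 5.513 | 6.104 | 7.036 | 7.389 |
| Lower bound on $N/P$, exact data, $d=2$ | 0.500 | 0.750 | 0.854 | 0.905 | 0.976 | 1 |

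For instance, take $d=1$ and $k=2\lfloor p/4\rfloor$. With probability tending to one, $\psi_k+\psi_{k+2}$ is recovered from $0.71p$ exact Gaussian samples, but not from $0.70p$.

Corollary 4.4 is consistent with the poor performance of standard sampling at $(d,p)=(2,30)$ in [1, Figure 3]. That experiment accepts a relative error of one percent, whereas the corollary concerns exact recovery.

## 6. Proofs

### 6.1. Key Hermite Lemmas

Let $\nu$ be either $\pi^{-d}e^{-|z|^2}dz$ on $\mathbb C^d$ or, for $d=1$, the uniform probability measure on the unit circle. The normalized monomials $e_k=z^k/\|z^k\|$ are orthonormal in $L^2(\nu)$. For $s\ge2$ and $0<g\le1/2$, put
$$\sigma:=\frac{(1-g)\pi}{s},\qquad\Omega:=\Big\{z:\ \Big|\arg\sum_jz_j^2\Big|<\sigma\Big\},\qquad F_v:=\sum_kv_ke_k .$$

**Lemma 6.1.** *Let $E=\|F_v\|_{L^2(\Omega^c,\nu)}$. For every $S$ with $|S|\le s$,*
$$\|v_S\|_1\le\Big(\frac12-\frac{g^2}8\Big)\|v\|_1+3\sqrt{\frac sg}\,E,\qquad\|v\|_2\le\frac{\|v\|_1}{\sqrt s}+\frac{3E}{\sqrt g}. \tag{4}$$

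*Proof.* For $a=0,\dots,s-1$, let class $a$ consist of the $k$ with $|k|\equiv2a$ or $2a+1\pmod{2s}$. Let $v^{(a)}$ be the restriction of $v$ to this class, and put $L_a=\|v^{(a)}\|_1$ and $\theta=\frac12-\frac{g^2}8$. Up to errors controlled by $E$, we show that all classes have the same $\ell_2$ norm and that no entry carries half the $\ell_1$ norm of its class.

Let $(UF)(z)=F(e^{i\pi/s}z)$. The operators
$$Q_r=\frac1{2s}\sum_{j=0}^{2s-1}e^{-i\pi jr/s}U^j,\qquad 0\le r<2s,$$
are mutually orthogonal projections on $L^2(\nu)$ with sum the identity. With $\Pi_a=Q_{2a}+Q_{2a+1}$, we have $\Pi_aF_v=F_{v^{(a)}}$. Write $F_v=F'+F''$ with $F'=\mathbf 1_\Omega F_v$, and put $E_a=\|\Pi_aF''\|$. Then $\sum_aE_a^2=E^2$.

Since $\Omega=-\Omega$, the even and odd parts $F'_\pm$ of $F'$ are supported in $\Omega$. The sets $e^{i\pi j/s}\Omega$, $0\le j<s$, are disjoint. Hence the terms of
$$Q_{2a}F'=\frac1s\sum_{j=0}^{s-1}e^{-2\pi ija/s}U^jF'_+$$
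have disjoint supports, and $\|Q_{2a}F'\|^2=\|F'_+\|^2/s$. Likewise $\|Q_{2a+1}F'\|^2=\|F'_-\|^2/s$. With $b=\|F'\|/\sqrt s$, it follows that
$$\big|\,\|v^{(a)}\|_2-b\,\big|\le E_a\qquad\text{for every }a. \tag{5}$$

Let $G$ be the complement of the union of the sets $e^{i\pi j/s}\Omega$. It occupies the fraction $g$ of almost every circle $\{e^{it}z\}$. By averaging, it occupies the fraction $g$ of every torus $\{(r_je^{it_j})_j\}$ with positive radii. For $n\ne k$, the argument of $e_n\bar e_k$ is uniform on such a torus. The integral of its phase over a set of normalized measure $g$ therefore has modulus at most $\sin(\pi g)/\pi\le g(1-g^2)$. Integrating over the radii and using Cauchy–Schwarz gives
$$\langle e_k,\mathbf 1_Ge_k\rangle=g,\qquad|\langle e_n,\mathbf 1_Ge_k\rangle|\le g(1-g^2)\quad(n\ne k).$$

Let $k$ be in class $a$. The function $\mathbf 1_Ge_k$ lies in the range of $\Pi_a$, vanishes on $\Omega$, and has norm $\sqrt g$. Thus
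$$|\langle F_{v^{(a)}},\mathbf 1_Ge_k\rangle|=|\langle\Pi_aF'',\mathbf 1_Ge_k\rangle|\le\sqrt g\,E_a,$$
and so $|v_k|\le(1-g^2)(L_a-|v_k|)+E_a/\sqrt g$. Since $\frac{1-g^2}{2-g^2}\le2\theta^2$,
$$\|v^{(a)}\|_\infty\le2\theta^2L_a+E_a/\sqrt g. \tag{6}$$
As $2\sqrt2\,\theta\ge1$, we obtain $\|v^{(a)}\|_2^2\le L_a\|v^{(a)}\|_\infty\le(\sqrt2\,\theta L_a+E_a/\sqrt g)^2$. By (5),
$$b\le\sqrt2\,\theta L_a+2E_a/\sqrt g\qquad\text{for every }a. \tag{7}$$

Let $j_a$ be the number of elements of $S$ in class $a$, and let $J=\{a:j_a=1\}$. By (6), each $a\in J$ contributes at most $\theta L_a+E_a/\sqrt g$ to $\|v_S\|_1$. For $a\notin J$ we have $\sqrt{j_a}\le j_a/\sqrt2$. Moreover $\sum_{a\notin J}j_a\le s-|J|$, which is the number of classes outside $J$. By (5) and (7), these classes contribute at most
$$\sum_{a\notin J}\sqrt{j_a}\,(b+E_a)\le\sum_{a\notin J}\frac b{\sqrt2}+\sqrt s\,E\le\sum_{a\notin J}\big(\theta L_a+\sqrt{2/g}\,E_a\big)+\sqrt s\,E .$$
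Adding the contributions and using $\sum_aE_a\le\sqrt s\,E$ proves the first inequality. For the second, average (7) over $a$ and use $\|v\|_2\le\sqrt s\,b+E$. ∎

The next lemma bounds $E$ by the size of $u_v$ on a ball.

**Lemma 6.2.** *Let $\nu=\pi^{-d}e^{-|z|^2}dz$, $0\le\rho\le1$, $t\ge0$ and $R\ge2\rho\sqrt p+3(\sqrt d+t)$. Then*
$$\int_{|\operatorname{Re}z|\le\rho|z|}|F_v|^2d\nu\le\int_{B_R}u_v^2\,d\gamma+2e^{-t^2/2}\|v\|_2^2 .$$
*For $\rho=\cos(\sigma/2)$, the region on the left contains $\Omega^c$.*

*Proof.* Assume $\|v\|_2=1$, and let $Z$ have law $|F_v|^2d\nu$. By (2), $F_v(z)=\int u_v(x)e^{z\cdot x-z\cdot z/2}d\gamma(x)$, the Bargmann transform of $u_v$. For $z=a+ib$,
$$|F_v(z)|^2e^{-|z|^2}=e^{-2|a|^2}\Big|\int u_v(x)e^{a\cdot x}e^{ib\cdot x}d\gamma(x)\Big|^2 .$$
Plancherel's theorem in $b$ shows that $\operatorname{Re}Z$ has density $(2/\pi)^{d/2}\int u_v(x)^2e^{-|x-2a|^2/2}d\gamma(x)$. Thus $2\operatorname{Re}Z$ has the law of $X+Y$, where $X\sim u_v^2d\gamma$ and $Y\sim\gamma$ are independent.

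The monomials are orthogonal on spheres, so $|Z|^2$ is a mixture of Gamma variables with shapes $|k|+d\le p+d$. Gaussian concentration gives
$$\mathbb P(|Z|>\sqrt{p+d}+t)\le e^{-t^2},\qquad\mathbb P(|Y|>\sqrt d+t)\le e^{-t^2/2}.$$
Consequently,
$$\mathbb P(|\operatorname{Re}Z|\le\rho|Z|)\le e^{-t^2}+\mathbb P\big(|X+Y|\le2\rho\sqrt p+2\sqrt d+2t\big)\le2e^{-t^2/2}+\mathbb P(|X|\le R).$$
Finally, since $\sigma\le\pi/2$, on $\Omega^c$ we have $2|\operatorname{Re}z|^2=|z|^2+\operatorname{Re}\sum_jz_j^2\le(1+\cos\sigma)|z|^2$. ∎

The lower bounds use the Fourier coefficients of the classical cosine window. For $n\in\mathbb Z$ and $x=n+\frac12$, let
$$h_n:=\int_{-\pi/s}^{\pi/s}\cos\Big(\frac{s\phi}2\Big)e^{i(n-(s-1)/2)\phi}d\phi=\sin\Big(\frac{\pi x}s\Big)\Big(\frac1x-\frac1{x-s}\Big). \tag{8}$$
On $S_0=\{0,\dots,s-1\}$ we have $2/s\le h_n\le4/s$. For $n\in S_0$, the sums of $|h_{n+js}|$ over $j\ge1$ and over $j\le-1$ telescope to $\sin(\pi x/s)/x$ and $\sin(\pi x/s)/(s-x)$, respectively. Therefore
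$$\sum_{n\notin S_0}|h_n|=\sum_{n\in S_0}h_n\le4. \tag{9}$$

**Lemma 6.3.** *Let $d=1$, $2\le s\le\lceil p^{1/4}\rceil$ and $16\le t\le R_s$. There are $v\in\mathbb R^{p+1}$ and $S$ with $|S|=s$ such that*
$$\|v_S\|_1-\|v_{S^c}\|_1\ge C^{-1}p^{-9/4},\qquad|u_v(x)|e^{-x^2/4}\le10e^{-t^2/32}\quad\text{for }|x|\le R_s-t .$$

*Proof.* Put $\Lambda=(\sqrt p-t/4)^2\ge p/4$ and $\omega_k=(e^{-\Lambda}\Lambda^k/k!)^{1/2}$. By unimodality, the $s$ largest $\omega_k$ with $k$ even occupy a block $S=\{k_0,k_0+2,\dots,k_0+2s-2\}$. Its last element is at most $\Lambda+2s\le p$. Stirling's formula gives $\max_S\omega_k\ge C^{-1}p^{-1/4}$. Define $v_k=h_{(k-k_0)/2}\,\omega_k$ for even $k\le p$, and $v_k=0$ for odd $k$.

Let $W_n=\omega_{k_0+2n}$ if $0\le k_0+2n\le p$, and $W_n=0$ otherwise. With $W_*=\min_{S_0}W_n$, (9) gives
$$\|v_S\|_1-\|v_{S^c}\|_1=\sum_{n\in S_0}h_n(W_n-W_*)+\sum_{n\notin S_0}|h_n|(W_*-W_n).$$
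All terms are non-negative. Keep the term of the first sum with largest $W_n$, and the term $n=-k_0/2-1$, for which $W_n=0$. Both have $|h_n|\ge p^{-2}$ by (8), because $|\sin(\pi x/s)|\ge1/s$. Together they give at least $p^{-2}\max_S\omega_k$, which proves the first claim.

For $|\phi|\le\pi/s$, let $\zeta=\sqrt\Lambda e^{i\phi/2}$. By (2),
$$\Big|\sum_{k\text{ even}}\omega_ke^{ik\phi/2}\psi_k(x)\Big|=\big|e^{-\Lambda/2-\zeta^2/2}\cosh(\zeta x)\big|\le e^{x^2/4}e^{-(2\operatorname{Re}\zeta-|x|)^2/4}.$$
Here $2\operatorname{Re}\zeta\ge R_s-t/2$. Integrating as in (8), the series defining $u_v$, continued over all even $k$, is at most $2e^{x^2/4}e^{-t^2/16}$ in modulus for $|x|\le R_s-t$.

For $k>p$, the Poisson Chernoff bound gives $\omega_k^2\le e^{-(\sqrt p-\sqrt\Lambda)^2}=e^{-t^2/16}$. Since $\|h\|_1\le8$, the terms with $k>p$ total at most $8e^{x^2/4}e^{-t^2/32}$. ∎

### 6.2. Proof of Theorems 4.1 and 4.2

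*Upper bounds.* We prove Theorem 4.2(1) for any scheme with $\mathcal S\supseteq B_R$. Put $\kappa=g^{5/2}/96$ and $M(v)=\max\{\|v\|_1/\sqrt s,\|v\|_2\}$. Apply Theorem 3.1 with
$$X=\mathbf 1_{B_R}(\xi)w(\xi)(\psi_k(\xi))_k,\qquad T=\{M(v)\le1\},$$
and with $\tau$ a small multiple of $\kappa^2$. By homogeneity, with probability at least $1-1/P$,
$$\int_{B_R}u_v^2\,d\gamma\le\|Av\|_2^2+\tfrac12\kappa^2M(v)^2\qquad\text{for all }v.$$

The assumption on $R$ allows Lemma 6.2 with $2e^{-t^2/2}\le\kappa^2/2$. Hence $E\le\|Av\|_2+\kappa M(v)$. By (4), $M(v)\le\|v\|_1/\sqrt s+3E/\sqrt g$, and therefore $E\le2\|Av\|_2+2\kappa\|v\|_1/\sqrt s$. Substitution in (4) yields
$$\|v_S\|_1\le\Big(\frac12-\frac{g^2}{16}\Big)\|v\|_1+6\sqrt{\frac sg}\|Av\|_2,\qquad\|v\|_2\le\frac{2\|v\|_1}{\sqrt s}+\frac{6\|Av\|_2}{\sqrt g}. \tag{10}$$

Take $v=\hat c-c$, and let $S$ be the support of $c_{[s]}$. Then $\|Av\|_2\le2\delta$, and $\|\hat c\|_1\le\|c\|_1$ implies $\|v\|_1\le2\|v_S\|_1+2\|c-c_{[s]}\|_1$. The first inequality of (10) gives
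$$\frac{g^2}8\|v\|_1\le2\|c-c_{[s]}\|_1+24\sqrt{s/g}\,\delta .$$
The second now gives (3) with $K=Cg^{-5/2}$.

For Theorem 4.1(1), take $g=\epsilon/2$ and the smallest permitted $R$. Since $d=o(p)$, we have $\log s\le\log P=o(p)$, and
$$\log\mu(R)\le R^2/2\le\big(1+\cos(\pi/s)+\pi\epsilon/4+o(1)\big)p .$$
The condition on $N$ therefore holds for large $p$.

*Lower bounds.* Put $r=R_s-t$ and $s'=\min\{s,\lceil p^{1/4}\rceil\}$. Then $R_{s'}\ge R_s-3$. Take $v$ and $S$ from Lemma 6.3 with parameters $s'$ and $t-3$, and regard $u_v$ as a function of $x_1$. It satisfies
$$\int_{|x_1|\le r}u_v^2\,d\gamma\le C\sqrt p\,e^{-(t-3)^2/16}.$$
For a scheme on $B_R$ with $R\le r$, Markov's inequality gives, with probability at least $1-1/p$,
$$\|Av\|_2\le Cp^{3/4}e^{-(t-3)^2/32}.$$
For standard sampling the same bound holds with probability at least $1-1/p-2Ne^{-r^2/2}$. The last term accounts for a sample with $|\xi_1|>r$.

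Now let $c=v_S$, $y=Ac$ and $\delta=\|Av\|_2$. The vector $-v_{S^c}$ is feasible for (1), so
$$\sqrt{s'}\,\|\hat c-c\|_2\ge\|c\|_1-\|\hat c\|_1\ge\|v_S\|_1-\|v_{S^c}\|_1\ge C^{-1}p^{-9/4}.$$
Hence $K_s(A)\ge C^{-1}p^{-4}e^{(t-3)^2/32}$, which exceeds $p^{-4}e^{t^2/40}$ once $t$ is larger than an absolute constant. This proves Theorem 4.2(2).

For Theorem 4.1(2), take $t=\epsilon\sqrt p/4$. Then $r^2/2\ge(1+\cos(\pi/s)-\epsilon/2)p$, so $Ne^{-r^2/2}\to0$, and $t^2/40=\epsilon^2p/640$. ∎

**Remark** (*Exhaustive search*). Fix $d$, $s$ and $0<\rho<1$ with $2\rho^2<\epsilon$. By the Turán–Nazarov inequality [24], the $L^2$ norm of a trigonometric polynomial with at most $2s$ terms is bounded by a multiple of its $L^2$ norm on an arc, the multiple depending only on $s$ and the length of the arc. On each torus, the set $\{|\operatorname{Re}z|\le\rho|z|\}$ contains a product of arcs of length $2\arcsin\rho$. Applying the inequality in each variable gives
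$$\|v\|_2^2\le C_{d,s,\rho}\int_{|\operatorname{Re}z|\le\rho|z|}|F_v|^2d\nu\qquad\text{for $2s$-sparse }v.$$
Now use Lemma 6.2 with a large fixed $t$, and Theorem 3.1 with a small fixed $\tau$. For $N\ge e^{\epsilon p}$, with probability tending to one, $\|v\|_2\le C'_{d,s,\rho}\|Av\|_2$ for all such $v$. Any two $s$-sparse feasible vectors are then within $2C'_{d,s,\rho}\delta$ of each other.

### 6.3. Key Lemmas for Exact Data

When $N\le P$ and $d$ is fixed, all samples lie in $[-\log p,\log p]^d$ with probability tending to one. We work on this event. At the scale $\sqrt p$ the samples are clustered at the origin, and we compare them with Taylor data.

In one variable, $\psi_k'=\sqrt k\,\psi_{k-1}$ and $|\psi_k(0)|\le1$. Taylor's formula then gives
$$|u_v(z)|\le e^p\|v\|_1\qquad(z\in\mathbb C,\ |z|\le\sqrt p). \tag{11}$$
In any dimension, we also have $\|x^k\|_{L^2(\gamma)}\le p^{|k|/2}$ for $|k|\le p$.

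For the even part of a univariate $v$, put $a_j=v_{2j}$ and $\lambda_j=|\psi_{2j}(0)|$. For the odd part, put $a_j=v_{2j+1}$ and $\lambda_j=\sqrt{2j+1}\,|\psi_{2j}(0)|$. Since $\psi_{2j}(0)^2=4^{-j}\binom{2j}j$, the weights are asymptotic to constant multiples of $j^{-1/4}$ and $j^{1/4}$, respectively. In each case define
$$B(\zeta):=\sum_j\lambda_ja_j\zeta^j .$$

**Lemma 6.4.** *The polynomial $u_v$ is divisible by $x^{2l}$ if and only if both polynomials $B$ are divisible by $(1+\zeta)^l$.*

*Proof.* From (2), $\psi_{2j}^{(2i)}(0)=(-2)^ij(j-1)\cdots(j-i+1)\psi_{2j}(0)$, and $\psi_{2j}(0)$ has sign $(-1)^j$. Hence $2^iB^{(i)}(-1)$ equals $u_v^{(2i)}(0)$ for the even part and $u_v^{(2i+1)}(0)$ for the odd part. ∎

The proof of the next lemma is given in Appendix A.

**Lemma 6.5.** *Fix $d$, and let $N/P\to\alpha<\alpha_1^d$, where $0<\alpha_1<1$. With probability tending to one, every $y\in\mathbb R^N$ is interpolated at the $N$ standard samples by a polynomial of degree at most $\alpha_1p$ whose monomial coefficients have Euclidean norm at most $e^{Cp\log\log p}\|y\|_2$.*

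### 6.4. Proof of Theorem 4.3 and Corollary 4.4

*Part 1.* Choose $\alpha^{1/d}<\alpha_1<\alpha_2<\alpha_3<\vartheta_s$. For small $\beta>0$, let
$$h'_n=h_n\Big(\frac{\sin(\beta x_n/2)}{\beta x_n/2}\Big)^2,\qquad x_n=n-\frac{s-1}2 .$$
Every value of the new factor on $S_0$ exceeds every value off $S_0$. By (9), $h'$ has strictly more than half of its $\ell_1$ norm on $S_0$, where it is positive. Its Fourier series is supported in $|\phi|\le\sigma':=\pi/s+\beta$. We take $\beta$ small enough that $\cos(\sigma'/2)>\alpha_3$.

Let $\chi\in C^1[0,1]$ vanish on $[0,\alpha_3^2]$ and equal one on $[\cos^2(\sigma'/2),1]$. Applying Theorem 3.2(2) to $\chi'$ and integrating gives $Q_n\in\mathcal I_n(\alpha_3)$ with $Q_n\to\chi$ in $C^1$. The Fourier coefficients $q^{(n)}$ of $Q_n(\cos^2(\phi/2))$ therefore converge in $\ell_1(\mathbb Z)$ to those of $\chi(\cos^2(\phi/2))$. Convolution with the latter fixes $h'$, so
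$$b^{(n)}:=q^{(n)}*\big(h'\mathbf 1_{[-\sqrt n,\sqrt n]}\big)\longrightarrow h'\quad\text{in }\ell_1(\mathbb Z).$$
The sequence $b^{(n)}$ is supported in $|j|\le n+\sqrt n$. Since $\cos^2(\phi/2)=(1+\zeta)^2/(4\zeta)$ for $\zeta=e^{i\phi}$, its generating function vanishes to order at least $2\alpha_3n$ at $-1$.

Take $n=\lceil\alpha_2p/(4\alpha_3)\rceil$ and $\eta=(1-\alpha_2/\alpha_3)/4$. For $k_0=2j_0$ with $|k_0-p/2|\le\eta p$, define
$$v_{2j}=\frac{\lambda_{j_0}}{\lambda_j}\,b^{(n)}_{j-j_0},\qquad v_{2j+1}=0,$$
using the even weights. For large $p$, the support lies in $[0,p]$. The ratios $\lambda_{j_0}/\lambda_j$ are bounded there and tend to one for fixed $j-j_0$. Thus $(v_{k_0+2i})_i\to h'$ in $\ell_1$, uniformly in $k_0$.

By Lemma 6.4, $u_v$ vanishes to order at least $\alpha_2p$ at zero. By (11) and the Schwarz lemma, $|u_v(x_1)|\le p^{-\alpha_2p/2+o(p)}$ at every sample. Lemma 6.5 interpolates these values by a polynomial of degree at most $\alpha_1p$ whose $L^2(\gamma)$ norm is at most $p^{(\alpha_1-\alpha_2)p/2+o(p)}$. The $\ell_1$ norm of its Hermite coefficients is at most $\sqrt P$ times this, and so tends to zero.

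Subtracting this polynomial gives a null vector $\tilde v$ of $A$. It is positive on the block $S$ in the theorem, and $\|\tilde v_S\|_1>\|\tilde v_{S^c}\|_1$. If $c$ is positive on $S$, then for small $\tau>0$,
$$\|c-\tau\tilde v\|_1\le\|c\|_1-\tau\big(\|\tilde v_S\|_1-\|\tilde v_{S^c}\|_1\big)<\|c\|_1 .$$
So $c$ does not solve (1).

*Part 2.* The samples are almost surely distinct, so we may assume $N\le p$. Choose $\vartheta_s<\alpha_2<\alpha_1<\min\{\alpha,1\}$, and then $g$ so small that $\cos(\sigma/2)<\alpha_2$. Let $Av=0$ and $\|v\|_1=1$. All estimates below are uniform in such $v$.

Divide $u_v$ by $\prod_i(z-\xi^{(i)})$ and apply (11) and the maximum principle on $|z|\le\sqrt p$. On $|z|=1$ this gives
$$|u_v(z)|\le e^p(4\log p/\sqrt p)^N=p^{-N/2+o(p)} .$$
Put $l=\lceil\alpha_1p/2\rceil$. By Cauchy's estimates, the Taylor polynomial of $u_v$ of degree $2l-1$ has $L^2(\gamma)$ norm at most $p^{\,l-N/2+o(p)}$. Removing it gives $v'$ with $\|v-v'\|_1=o(1)$ and $u_{v'}$ divisible by $x^{2l}$.

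Consider either parity of $v'$, with $a$, $\lambda$ and $B$ as in Section 6.3. We have $|B|\le Cp^{1/4}$ on the unit disc. By Lemma 6.4, $|B(e^{i\phi})|^2$ is an element of $\mathcal I_{\lfloor p/2\rfloor}(\alpha_1)$ in the variable $\cos^2(\phi/2)$. Theorem 3.2(1) shows that $B$ is exponentially small in $p$ on the arc $|\cos(\phi/2)|\le\alpha_2$. By subharmonicity of $\log|B|$, it tends to zero on compact subsets of the disc. In particular, $a_i\to0$ for each fixed $i$.

It remains to remove the weights $\lambda_j$. Take a smooth function supported on that arc and equal to one for $\sigma\le|\phi|\le\pi$, and let $m$ be its sequence of Fourier coefficients. Set $\lambda_j=1$ for $j<0$. Then
$$(m*a)_j=\lambda_j^{-1}\big(m*(\lambda a)\big)_j+\sum_im_{j-i}\Big(1-\frac{\lambda_i}{\lambda_j}\Big)a_i .$$
For $|j|\le2p$ the first term is exponentially small. The second is bounded by $\sum_iD_i|a_i|$, where
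$$D_i=\sum_j|m_{j-i}|\,|1-\lambda_i/\lambda_j| .$$
The sequence $m$ decays rapidly and $\lambda_i/\lambda_j\le C(1+|i-j|)^{1/4}$. By dominated convergence, $D_i$ is bounded and tends to zero as $i\to\infty$. Hence $\sum_iD_i|a_i|=o(1)$. For $|j|>2p$, the decay of $m$ gives $(m*a)_j=o(1)$ directly.

Thus $\|m*a\|_\infty=o(1)$. Since $\|m*a\|_1\le C$, also $\|m*a\|_2=o(1)$. This holds for both parities, so $\|F_{v'}\|_{L^2(\Omega^c,\nu)}=o(1)$ for the uniform measure $\nu$ on the circle. Lemma 6.1 now gives
$$\|v_S\|_1\le\tfrac12-\tfrac{g^2}8+o(1)<\tfrac12\qquad(|S|\le s),$$
which is the null space condition of Section 2. ∎

*Proof of Corollary 4.4.* Choose $s$ with $\vartheta_s^d>\alpha$. Part 1 supplies an unbounded number of disjoint blocks as $p\to\infty$. On any fixed number $L$ of them, the entries of $c$ are asymptotically independent and positive with probability $\rho/2$. The probability that none of these blocks is entirely positive tends to $(1-(\rho/2)^s)^L$. Now let $L\to\infty$. ∎

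## 7. Conclusions

For $d=o(p)$, stable recovery of $s$-sparse Hermite expansions by $\ell_1$-minimization requires sampling out to the fraction $\cos(\pi/2s)$ of the oscillatory radius, and any larger fraction suffices. This fixes the smallest admissible ball for importance sampling and the exponential cost of standard sampling. The same fraction is the threshold for $N/P$ with exact univariate data.

For exact data with $d\ge2$ we have proved only a lower bound, and we do not claim that it is sharp. The case $s=1$, and sharp thresholds when $d$ is comparable to $p$, are also outside these results.

## Appendix A: Proof of Lemma 6.5

Let $D(l)=\binom{l+d}d$. Choose $\alpha_0>0$ and $0<\eta<1$ with $\alpha_0^d>\alpha$ and $(1+\eta)\alpha_0<\alpha_1$. Put $m_0=\lceil\alpha_0p\rceil$. By adding samples we may assume $N=D(m_0)$.

Define $m_{j+1}=\lfloor\eta m_j\rfloor$ and $n_j=D(m_j)$, and let $J=O(\log p)$ be the first index with $m_J=0$. Then $n_{j+1}\ge\beta n_j$ with $\beta=(\eta/2)^d$. For a set $I$ of samples, let $V_l(I)$ be the matrix with entries $(\xi^{(i)})^k$, for $i\in I$ and $|k|\le l$.

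*Step 1: few singular values are small.* Put
$$T_j=Cm_j\big(\log(N/n_j)+\log\log p\big).$$
We claim that, with probability tending to one, for all $j\le J$ and all $|I|=n_j$, fewer than $\beta n_j/2$ singular values of $V_{m_j}(I)$ are below $e^{-T_j}$. This is trivial for $j=J$. For $j<J$, write $l=m_j$ and $n=n_j$.

Let $q$ have degree at most $l$ and a unit vector of monomial coefficients. Bernstein's growth inequality in each variable gives $\max_{[-1,1]^d}|q|\ge(1+\sqrt2)^{-dl}$. The Remez inequality of [25] states that
$$\max_{\mathcal K}|q|\le\big(4d\,|\mathcal K|/|\mathcal E|\big)^l\sup_{\mathcal E}|q|$$
for a convex body $\mathcal K$ and a measurable subset $\mathcal E$ of positive volume. Apply it on the cubes $[-r,r]^d$, $r=1,2,\dots$, and sum against the Gaussian density. This gives $\gamma(|q|\le\tau)\le C\tau^{1/l}$, and hence $\mathbb E|q(\Xi)|^{-1/(2l)}\le C$.

The modulus of $\det V_l(I)$ is the product of the distances from each row to the span of the preceding rows. Each distance is at least $|q(\xi^{(i)})|$ for such a $q$, chosen from the preceding rows. Thus $\mathbb E|\det V_l(I)|^{-1/(2l)}\le C^n$. By Markov's inequality and a union bound over at most $(eN/n)^n$ sets,
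$$|\det V_l(I)|\ge\big(C(N/n)\log p\big)^{-2ln}\qquad\text{for all }|I|=n,$$
except with probability $(\log p)^{-n}$. The $n_j$ are distinct, so these probabilities sum to $o(1)$.

On the event of Section 6.3, every singular value is at most $n(\log p)^l\le((d+1)\log p)^l$. If $\beta n/2$ of them were below $e^{-T_j}$, the determinant bound would fail, provided the constant in $T_j$ is large. This proves the claim.

*Step 2: a slightly larger degree controls all singular values.* Let $\|y\|_\infty=1$. Choose nested sets $I_j$ containing the $n_j$ largest entries of $y$ in modulus, and put
$$\varepsilon_j=\max_{|k|\le m_j+m_{j+1}}\Big|\sum_{i\in I_j}y_i(\xi^{(i)})^k\Big| .$$
Then $\varepsilon_J=1$. For $j<J$, the entries of
$$H=V_{m_j}(I_j)^T\operatorname{diag}(y_{I_j})\,V_{m_{j+1}}(I_j)$$
are bounded by $\varepsilon_j$, so $\|H\|\le N\varepsilon_j$.

Let $t=\min_{i\in I_{j+1}}|y_i|$, and suppose $t>0$. By Step 1 applied to $I_{j+1}$, the map $\operatorname{diag}(y_{I_j})V_{m_{j+1}}(I_j)$ is bounded below by $te^{-T_{j+1}}$ on a subspace of dimension greater than $n_{j+1}/2\ge\beta n_j/2$. Also, $V_{m_j}(I_j)^T$ is bounded below by $e^{-T_j}$ on a subspace of codimension less than $\beta n_j/2$. The image of the first subspace meets the second non-trivially. Therefore
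$$t\le N\varepsilon_je^{T_j+T_{j+1}},$$
which also holds when $t=0$.

The entries of $y$ outside $I_{j+1}$ are at most $t$ in modulus. Removing them gives
$$\varepsilon_{j+1}\le\varepsilon_j+Nt(\log p)^{2m_{j+1}}\le2N^2e^{T_j+T_{j+1}}(\log p)^{2m_{j+1}}\varepsilon_j .$$
Multiply these inequalities, using $m_j\le\eta^jm_0$, $N/n_j\le\beta^{-j}$ and $J=O(\log p)$. The result is $\varepsilon_0\ge e^{-Cp\log\log p}$.

Since $y$ was arbitrary, $V_{m_0+m_1}(\{1,\dots,N\})$ has full row rank, with smallest singular value at least $N^{-1/2}e^{-Cp\log\log p}$. As $m_0+m_1\le\alpha_1p$ for large $p$, its pseudo-inverse gives the required interpolant. ∎
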